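# Capability Transfer in the Mixed Gold and Mines Game: Arbitrary Mine Penalties and Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Rinard, and Yang determined the pure equilibrium payoffs of the two-player Mixed Gold and Mines Game when the shared gold reward $\rho$ and the mine penalty $\mu$ satisfy $0<\rho<-\mu<1$. We give a closed form for all $0<\rho<1$ and $\mu<0$. We then allow $n$ players and any positive, strictly decreasing gold reward. For fixed $n$ and fixed rewards, finitely many linear families describe the pure equilibrium payoffs exactly, for all board sizes and capabilities. When $n$ and the rewards are part of the input, recognizing these payoffs is NP-hard. For convex rewards and long enough boards, one explicit formula gives every pure equilibrium payoff, up to boundary terms and an error of $O(\sqrt n)$ in the number of players sharing a gold site. The order $\sqrt n$ is optimal.

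## 1 Introduction

What a player earns at equilibrium depends on which strategies she and her opponents are able to use. Yang, Jia, and Rinard [9] studied this dependence in congestion games whose players have a common capability. They introduced the Gold and Mines Game and computed its equilibrium welfare for an alternating layout. They also proved that the best and the worst equilibrium welfare are NP-hard to compute in general distance-bounded networks. Jia, Rinard, and Yang [3] let capabilities differ between players and defined the *capability transfer function*. Their main theorem evaluates this function for the Mixed Gold and Mines Game with two players, provided that a mine costs more than a shared gold site pays and less than an unshared one pays. We know of no later extension of that theorem.

We remove both restrictions. For two players we obtain a closed form for every mine penalty. For more players we prove that an exact finite description exists whenever the number of players and the rewards are fixed, and that membership in the transfer function is NP-hard when they are not. For convex rewards on long boards we also give an explicit estimate whose error has optimal order. Section 2 recalls the framework, and Section 3 states and proves the results.

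## 2 Mixed Capability Games and Capability Transfer Function

The following notions come from [3].

**Definition 1.** In a *mixed capability game*, each player $i\in\{1,\dots,n\}$ has a payoff function $u_i$ and an increasing chain of strategy spaces $\mathcal L^i_1\subset\mathcal L^i_2\subset\cdots$. A *capability profile* $\mathbf C=(C_1,\dots,C_n)$ confines player $i$ to $\mathcal L^i_{C_i}$.

**Definition 2.** The *capability transfer function* maps $\mathbf C$ to the set $F(\mathbf C)$ of payoff vectors of the pure Nash equilibria under $\mathbf C$.

Throughout this paper, "equilibrium" means pure Nash equilibrium.

## 3 Mixed Gold and Mines Game

We consider the Mixed Gold and Mines Game (MGMG) of [3] with $n\ge2$ players. It is a congestion game, so it has an equilibrium [8].

*Resource Layout:* There is one resource at each location $a\in\{0,\dots,4M-1\}$. It lies on line $(a+1)\bmod2$. It is a gold site if $a\bmod4\le1$, and a mine otherwise.

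*Game Objective:* The *load* of a site is the number of players covering it. A gold site of load $\ell$ pays each of them $r(\ell)$, where $r(1)>\dots>r(n)>0$. A mine pays each of them $\mu<0$, and we write $m=-\mu$. The game of [3] has $n=2$, $r(1)=1$, and $r(2)=\rho$.

*Strategy Space:* A strategy selects line $0$ or line $1$ at each location and covers the resources it meets. With capability $C$ it may have at most $C$ *segments*, which are its maximal constant pieces. Covering all gold and no mines takes $2M+1$ segments and is strictly dominant when available. We therefore assume $1\le C_i\le2M+1$ without loss of generality, and put
$$k_i=M-\lfloor C_i/2\rfloor .$$

Our first result covers the whole parameter range of the two-player game. We write $P,Q$ for the two players in either order, and set
$$
(\kappa_P,\kappa'_P)=\begin{cases}\big(\lfloor k_Q/C_P\rfloor,\ \lfloor (k_Q-1)/C_P\rfloor\big)&\text{if }C_P\le C_Q,\\ (0,0)&\text{otherwise.}\end{cases}
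$$

**Theorem 1.** *Let $n=2$, $r(1)=1$, $r(2)=\rho\in(0,1)$, and $\mu=-m<0$. In an equilibrium, let $t_P$ be the line on which $P$ starts, and let $z=(1-t_P)(1-t_Q)$. Then*
$$
u_P=\Big\lfloor\frac{C_P+t_P-1}2\Big\rfloor\rho-\Big\lfloor\frac{C_P-t_P}2\Big\rfloor\mu+\Big(\Big\lfloor\frac{C_Q+t_Q-1}2\Big\rfloor+z\Big)(\rho-1)+(\mu+1)M .
$$
*This expression depends only on $z$ and on the starting lines of the players of even capability. Their possible values are exactly the following.*

| Capabilities | Starting lines | $z$ | Occurs in an equilibrium if and only if |
|---|---|---|---|
| both odd | – | $0$ | always |
| $C_P$ even, $C_Q$ odd | $t_P=0$ | $0$ | $m\ge\rho-(1-\rho)\kappa_P$ |
| $C_P$ even, $C_Q$ odd | $t_P=1$ | $0$ | $m\le1+(1-\rho)\kappa'_P$ |
| $C_P$ even, $C_Q$ odd | $t_P=0$ | $1$ | $m\ge1$ and $\kappa_Q\ge1$ |
| both even | $t_P=t_Q=0$ | $1$ | $m\ge1$ |
| both even | $t_P=t_Q=1$ | $0$ | $m\le\rho$ |
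| both even | $t_P=0,\ t_Q=1$ | $0$ | $\rho-(1-\rho)\kappa_P\le m\le1+(1-\rho)\kappa_Q$ |

For $\rho<m<1$ this gives the payoffs of [3, Theorem 1]. Outside that range gold can be left uncovered, and the thresholds depend on the board size. For example, when both capabilities are $2$ and $m\ge 1$, the players can start on different lines exactly when $m\le1+(1-\rho)\lfloor(M-1)/2\rfloor$.

The second result concerns exact descriptions for more players. A *linear family* is a set $\{v_0+a_1v_1+\dots+a_pv_p: a_1,\dots,a_p\in\mathbb Z_{\ge0}\}$ with fixed real vectors $v_0,\dots,v_p$.

**Theorem 2.**

*(a) For fixed $n$, $r$, and $\mu$, the set of all triples $(M,\mathbf C,\mathbf u)$ with $\mathbf u\in F(\mathbf C)$ is a finite union of linear families. If $r$ and $\mu$ are rational, these families are computable. In that case, after clearing denominators, the set is defined by one Boolean combination of linear inequalities and congruences, so membership can be tested in polynomial time with $M$ in binary.*

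*(b) When $n$ and a rational $r$ are part of the input, deciding whether $\mathbf u\in F(\mathbf C)$ is NP-hard, even for $\mu=-1$, odd capabilities, and $M$ in unary.*

The third result is an explicit estimate for every $n$. Extend $r$ to the real line, linearly between consecutive integers and by constants outside $[1,n]$. Define
$$
\lambda=n-\frac1{2M}\sum_i k_i,\qquad U_i(\ell)=(2M-k_i)\,r(\ell)+\mu k_i,
$$
$$
\delta=\min_{\ell\in\{1,\dots,n-1\}}\big(r(\ell)-r(\ell+1)\big),\qquad \Delta=\frac{r(1)-r(n)}{\delta}.
$$

**Theorem 3.** *Let $r$ be convex on $[1,n]$.*

*(a) Suppose that $M>n$, and that either $M>\Delta+1$ or at most one player has capability $1$. In every equilibrium, every player $i$ satisfies*
$$
U_i\big(\lambda+\tfrac12\big)-r(1)-m\ \le\ u_i\ \le\ U_i\big(\lambda-1-\sqrt{n+2}\big)+r(1).
$$

*(b) Let $n\ge49$ and $q=\lfloor\sqrt n/7\rfloor$, and let $M$ be any positive multiple of $8q$. Some capability profile has both an equilibrium with $u_1\le U_1(\lambda-1)$ and an equilibrium with $u_1\ge U_1(\lambda-q/3)$.*

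Thus each player is paid as if all her gold had load $\lambda\pm O(\sqrt n)$, up to terms independent of $M$. By (b), no other function of the capabilities in place of $\lambda$ can achieve error $o(\sqrt n)$. For equal sharing, $r(\ell)=1/\ell$, the inequality $\lambda\ge n/2$ turns (a) into
$$u_i=\big(1+O(n^{-1/2})\big)\frac{2M-k_i}{\lambda}+\mu k_i+O(1+m).$$

Section 3.1 establishes six lemmas on the structure of equilibria. Section 3.2 deduces the theorems from them.

### 3.1 Characteristics of Nash equilibria

We use the following notation.

- Let $N=2M$. Group the locations into *blocks* $0,\dots,N$. Block $0$ is $\{0\}$, block $N$ is $\{4M-1\}$, and each *interior* block $1\le j\le N-1$ is $\{2j-1,2j\}$. Every block except $N$ has one gold site, and every block except $0$ has one mine. In block $j$, the *good line* $(j+1)\bmod2$ takes the gold and avoids the mine.
- A strategy that is constant on blocks *hits* the blocks where it uses the good line and *misses* the others. We identify it with its set $S$ of misses. Its *type* is $S\cap\{0,N\}$. Good lines alternate, so it switches lines on the *edge* $(j,j+1)$ exactly when it hits both blocks or misses both.
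- A set of blocks is *independent* if no two of them are adjacent. Give interior blocks degree $2$ and end blocks degree $1$, and let $\deg S$ be the sum of the degrees in $S$. An independent set $S$ has $N+1-\deg S$ segments. It is *normal* for capability $C$ if it has exactly $C$ segments.
- A type $\sigma$ is *admissible* for $C$ if $N+1-C-|\sigma|$ is even and nonnegative. For $C\le N$ there are two admissible types, $\sigma$ and $\bar\sigma=\{0,N\}\setminus\sigma$. For $C=N+1$ only $\emptyset$ is admissible. Any strategy of type $\sigma$ has a number of segments congruent to $1+|\sigma|$ modulo $2$.
- In a profile $(S_1,\dots,S_n)$, let $X_j$ be the set of players who miss $j$, and let $x_j=|X_j|$. The gold site of block $j$ has load $n-x_j$.
- Let $c(x)=r(n+1-x)$, which is strictly increasing on $[1,n]$. If $y$ other players miss $j$, the *cost* of missing $j$ is $c(y+1)\mathbb 1_{j<N}+m\mathbb 1_{j>0}$. A player's payoff equals a term that she does not influence minus the total cost of her misses.

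A normal strategy of player $i$ has $k_i$ interior misses, except that type $\{0,N\}$ has $k_i-1$. For odd $C_i$ it loses $k_i$ gold sites and covers $k_i$ mines. For even $C_i$, type $\{0\}$ loses one more gold site than this, and type $\{N\}$ covers one more mine.

Part (a) of the first lemma is the $n$-player form of the description of best responses in [3, Lemmas 1 and 2].

**Lemma 1.** *Let $\sigma$ be admissible for $C$.*

*(a) Every best response is normal.*

*(b) A strategy of type $\sigma$ with at most $C$ segments can be made normal for $C$ by deleting interior misses.*

*(c) The interior misses of a normal strategy of type $\sigma$ can be distributed among its $C$ segments in any prescribed numbers with the correct sum.*

*Proof.* (a) Moving to the good line at any location strictly increases the payoff. If a strategy is wrong at just one of the two locations of a block, correcting that location removes one switch and creates at most one. The same holds for correcting one of two adjacent missed blocks. So a best response is an independent set $S$.

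If a segment is unused, then $S\ne\emptyset$. Delete an end block from $S$ if it contains one, and otherwise replace $\max S$ by $N$. Either move uses one more segment and lowers the cost.

(b) Delete interior misses adjacent to other misses, one at a time, until the set is independent. This adds no segment. Each further deletion adds two segments, so by admissibility we reach exactly $C$.

(c) Write a segment with $a$ interior misses as a hit followed by $a$ repetitions of "miss, hit". Concatenate the $C$ segments and attach the end misses in $\sigma$. With $I=(N+1-C-|\sigma|)/2$ interior misses, the total length is $2I+C+|\sigma|=N+1$. ∎

From now on we need only consider normal profiles and normal deviations.

Call a two-player normal profile *separated* if no interior block is missed by both players. Fix admissible types $\sigma$ for $P$ and $\tau$ for $Q$, with $C_P\le N$, and let $I$ be the number of interior misses of $Q$. Given the strategy of $Q$, let $o_P$ be the least number of interior misses that it shares with a normal strategy of $P$ of the *other* type $\bar\sigma$. This number produces the thresholds in Theorem 1. The complementary strategy used in part (c) below comes from [3, Lemma 3].

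**Lemma 2.** *Let $n=2$.*

*(a) Every equilibrium is separated.*

*(b) If some capability exceeds $1$, separated profiles exist for all admissible types.*

*(c) If $C_P\ge C_Q+|\sigma\triangle\tau|$, then $o_P=0$ for every normal strategy of $Q$ of type $\tau$.*

*(d) Otherwise, the maximum of $o_P$ over separated profiles of types $\sigma,\tau$ is $\lfloor I/C_P\rfloor$.*

*Proof.* (a) Suppose that both players miss an interior block $j$. If $j+2\le N$, both also miss $j+2$, since otherwise one of them gains by moving her miss from $j$ to $j+1$. The same applies to the left. Hence both miss all blocks of one parity, which means that they stay on the same line throughout. Either one gains by taking the other line.

(b) Say $C_P\ge2$. Put all interior misses of $Q$ in one segment. Let $P$ use the line opposite to that segment on all interior blocks, and follow $\sigma$ at the ends. This takes at most three segments, and at most two if $C_P$ is even. Apply Lemma 1(b).

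(c) The strategy opposite to that of $Q$ everywhere has $C_Q$ segments and type $\bar\tau$, and it shares no miss with $Q$. Changing its type to $\bar\sigma$ adds at most $|\sigma\triangle\tau|$ segments. Apply Lemma 1(b).

(d) In a separated profile, some segment $R$ of $P$ contains at most $\lfloor I/C_P\rfloor$ interior misses of $Q$. Change the line of $P$ on $R\cup\{0,N\}$. On each side where $R$ does not reach the end of the board, this removes one switch and adds at most one. The new strategy has type $\bar\sigma$, and its shared interior misses lie in $R$. Lemma 1(b) gives the upper bound.

For the lower bound, parity gives $C_P\le C_Q+|\sigma\triangle\tau|-2$. We can therefore mark $C_P$ consecutive segments of $Q$, beginning with the first if $\sigma$ and $\tau$ differ at block $0$, and with the second otherwise. By Lemma 1(c), place all $I$ interior misses of $Q$ in the marked segments, at least $\lfloor I/C_P\rfloor$ in each.

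Let $f$ be opposite to $Q$ on the marked segments and have no further switches. It has $C_P$ segments and starts as $\sigma$ prescribes, so by parity its type is $\sigma$. Lemma 1(b) now yields a separated profile.

A strategy of type $\bar\sigma$ starts on the line opposite to $f$. If it agreed with $f$ somewhere in every marked segment, it would have at least $C_P+1$ segments. So with $C_P$ segments it agrees with $Q$ on a whole marked segment, and $o_P\ge\lfloor I/C_P\rfloor$. ∎

We now turn to general $n$. Call a block $b$ with $2\le b\le N-2$ a *dip* if $x_a\ge x_b+2$ for a neighbor $a$ of $b$.

**Lemma 3.** *An equilibrium has at most $\Delta$ dips. If it has a dip, then at least two players have capability $1$. If it has a dip and $M>\Delta+1$, then $x_1,\dots,x_{N-1}$ differ by at most $2$.*

*Proof.* Let $b$ be a dip with neighbors $a,a'$, where $x_a\ge x_b+2$. A player in $X_a\setminus X_{a'}$ would gain by moving her miss from $a$ to $b$. So $X_a\subseteq X_{a'}$, and the same argument then gives the reverse inclusion. Write $X=X_{b-1}=X_{b+1}$ and $h=|X|\ge x_b+2$. We have
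$$x_j\le x_b+1\le h-1\quad\text{for every interior } j \text{ with } X_j\cap X=\emptyset,\tag{1}$$
because otherwise a player in $X_j\setminus X_b$ gains by moving her miss from $j$ to $b$.

Suppose that all players in $X$ miss $b-1,b+1,\dots,j$, where $b+1\le j\le N-2$. If one of them hits $j+2$, she can shift these misses to $b,b+2,\dots,j+1$. Each old miss costs at least $c(h)+m$. By (1), each new miss costs at most that much, and the one at $b$ costs strictly less. So all players in $X$ miss $j+2$. The same induction runs to the left. Hence they miss every block of the parity opposite to $b$. They use one segment and so have capability $1$.

Let one of them take the other line, which leaves her number of mines unchanged. If $b$ were odd, (1) shows that she would gain. So every dip is even, and the equilibrium condition gives
$$\sum_{j=2,4,\dots,N-2}\big(c(x_{j+1})-c(x_j+1)\big)\le c(x_0+1)-c(x_1)\le r(1)-r(n).$$
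Every summand is nonnegative by (1), and each dip contributes at least $\delta$. There are thus at most $\Delta$ dips.

Now choose the dip $b$ with $x_b$ least. By (1) and minimality, $x_j\in\{x_b,x_b+1\}$ for all even interior $j$. Also $x_j=h$ for all odd $j$. Indeed, if $x_j>h$, an even interior neighbor of $j$ would be a dip, and the argument above applied to that dip would give $X_j\subseteq X_{b+1}=X$. If $h\ge x_b+3$, all $M-1$ even interior blocks are dips, so $M\le\Delta+1$. ∎

Without dips, loads change slowly along the board. Convexity limits how far they can drift.

**Lemma 4.** *Let $r$ be convex on $[1,n]$ and $M\ge2$. In an equilibrium without dips, put $H=\max_{1\le j\le N-1}x_j$ and $L=\min_{2\le j\le N-2}x_j$. Then $H-L\le\sqrt{n+2}$.*

*Proof.* We may assume $D=H-L\ge3$. Let the maximum be attained at $a$ and the minimum at $b$. The argument involves only interior blocks, so by reflection we may take $b<a$. Since there are no dips,
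$$x_{b-1}\le L+1,\qquad x_{b+v}\le L+v\ \ (0\le v\le a-b),\qquad a\ge b+D,\qquad x_{a-1}\ge H-1.$$
The set $Y=X_{a-1}\cup X_a$ therefore has at least $2H-1$ players.

We claim that each of them switches at most once on the edges $(b+v-1,b+v)$ with $0\le v\le D-2$. Otherwise she has a segment $[p,p+2e]\subseteq[b,b+D-3]$, in which she misses $p+1,p+3,\dots,p+2e-1$. Changing line on this segment keeps her misses independent and saves two segments. It increases her cost by
$$m+c(x_p+1)+\sum_{l=1}^e\big(c(x_{p+2l}+1)-c(x_{p+2l-1})\big).\tag{2}$$
Put $y_0=x_p+1$ and $y_l=y_{l-1}+x_{p+2l}+1-x_{p+2l-1}$. Each increment lies in $[0,2]$, so
$$y_e\le x_p+1+2e\le L+(p+2e-b)+1\le H-2.$$
By induction, $y_{l-1}\ge x_{p+2l-2}+1\ge x_{p+2l-1}$. Since $c$ is convex, the $l$-th summand of (2) is at most $c(y_l)-c(y_{l-1})$. Thus (2) is at most $m+c(H-2)$. She can spend the two saved segments on deleting her miss at $a-1$ or $a$, which saves at least $m+c(H-1)$. This is a profitable deviation, which proves the claim.

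At least $|Y|-x_j-x_{j+1}$ players of $Y$ switch on the edge $(j,j+1)$. Summing over the edges in the claim gives
$$n\ge|Y|\ge(2D-2)+\sum_{v=1}^{D-2}(2D-2v)=D^2+D-4\ge D^2-1.\qquad∎$$

The last two lemmas construct equilibria with odd capabilities. A normal strategy then misses both end blocks or neither, so we identify blocks $0$ and $N$. The normal strategies of player $i$ become the independent sets of size $k_i$ in the cycle $\mathbb Z_N$, and all blocks have the same cost function. We assume $N\ge4$. An *arc* of a player is the set of blocks between two consecutive switches of hers on this cycle.

**Lemma 5.** *Consider a normal profile with odd capabilities in which $|x_j-x_{j+1}|\le1$ around the cycle. Player $i$ is playing a best response if each of her arcs contains a block $t\notin S_i$ with $x_t+1\ge x_s$ for all $s\in S_i$.*

*Proof.* We use the alternating path argument from matching theory [1]. Let $S'$ be another independent set of size $k_i$. Call the blocks of $S'\setminus S_i$ *new* and those of $S_i\setminus S'$ *old*. They alternate along each connected component of $S_i\triangle S'$.

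A component with a surplus new block is an arc of player $i$, since its outside neighbors lie in neither set. In such a component, set aside the block $t$ of the hypothesis. In a component with a surplus old block, set aside an endpoint. The remaining blocks of all components split into adjacent new–old pairs. Equally many new and old blocks have been set aside, and we pair them arbitrarily. Every pair of a new $t$ and an old $s$ satisfies $c(x_t+1)\ge c(x_s)$, so $S'$ is no cheaper. ∎

A *valley of height $H$* is a sequence of integers $\xi_0,\dots,\xi_p\le H$ with $\xi_0=\xi_p=H$ whose *area* $Z=\sum_j(H-\xi_j)$ is at most $H$.

**Lemma 6.** *Cover the cycle by valleys of height $H$ that are joined at their end blocks and occur in consecutive identical pairs. There are $2H$ normal strategies, for suitable odd capabilities, such that exactly $\xi_j$ of them miss block $j$ and each switches at most once per valley.*

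*Suppose that these strategies are part of a normal profile with odd capabilities in which $x_j\le H$ and $|x_j-x_{j+1}|\le1$ for all $j$. Then they are best responses.*

*Proof.* Start with $H$ players on each line. On the edge $(j,j+1)$, let $2H-\xi_j-\xi_{j+1}$ players switch from the good line of $j$ to the good line of $j+1$. Within a valley, each deficit $H-\xi_j$ contributes to one upward edge and one downward edge. So there are $Z\le H$ switches in each direction. Assign them in any way to distinct players who enter the valley on the appropriate line.

By induction exactly $\xi_j$ players miss $j$, and nobody misses adjacent blocks. In the second copy of the valley, use the same $2Z$ players. Everyone then returns to her starting line, so the strategies close up around the cycle. Set each capability to one more than the number of switches.

Every arc contains an end block of a valley, where $x_j=H$. The player hits this block or one of its neighbors in the arc. Lemma 5 applies. ∎

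### 3.2 Capability Transfer Function of MGMG

**Proof of Theorem 1.** An equilibrium is normal and separated. Player $P$ therefore covers
$$g_P=M+\lfloor(C_P+t_P-1)/2\rfloor$$
gold sites and $M-\lfloor(C_P-t_P)/2\rfloor$ mines. Exactly $z$ gold sites are uncovered, so $P$ is alone on $2M-z-g_Q$ of them. Her gold income is $\rho g_P+(1-\rho)(2M-z-g_Q)$, which gives the formula.

It remains to decide which types occur. In a separated profile, a deviation within the same type cannot help. Let $a=1$ if $Q$ misses block $0$, and let $a=\rho$ otherwise. For $C_P\le N$, the cheapest change of type increases the cost of $P$ by
$$
(1-\rho)o_P+\begin{cases}m-a&\text{from type }\{0\},\\ a-m&\text{from type }\{N\},\\ a-\rho&\text{from type }\emptyset,\\ \rho-a&\text{from type }\{0,N\}.\end{cases}\tag{3}
$$
A separated profile is an equilibrium exactly when (3) is nonnegative for every player of capability at most $N$. We apply Lemma 2 in each case.

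- **Both capabilities odd.** If $z=1$, both types are $\{0,N\}$. A player of largest capability has $o=0$, so (3) is negative for her. Hence every equilibrium has $z=0$, and an equilibrium exists.

- **$C_P$ even and $C_Q$ odd.** Here $|\sigma\triangle\tau|=1$, and the condition for $Q$ holds automatically unless $z=1$.
  - For types $(\{0\},\emptyset)$, the largest value of $o_P$ is $\kappa_P$. The condition is $m\ge\rho-(1-\rho)\kappa_P$.
  - For types $(\{N\},\emptyset)$, the condition is $m\le\rho+(1-\rho)\kappa_P$. For types $(\{N\},\{0,N\})$, which require $k_Q\ge1$, it is $m\le1+(1-\rho)\kappa'_P$. The second bound is at least the first because $\kappa_P\le\kappa'_P+1$, and the two coincide when $k_Q=0$. So the second bound decides whether $t_P=1$ occurs.
  - For types $(\{0\},\{0,N\})$, player $Q$ needs $o_Q\ge1$. This is attainable exactly when $\kappa_Q\ge1$. In that case $C_Q<C_P$, so the types are admissible and $o_P=0$. The condition for $P$ is then $m\ge1$.

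- **Both capabilities even, equal types.** A player of largest capability has $o=0$. Her condition is $m\ge1$ for type $\{0\}$ and $m\le\rho$ for type $\{N\}$. It implies the condition for the other player.

- **Both capabilities even, types $(\{0\},\{N\})$.** The two conditions are $\rho-(1-\rho)o_P\le m\le1+(1-\rho)o_Q$. For any given $m$, at least one of them holds for every separated profile. The other can be met exactly when it holds with the maximal value, $o_P=\kappa_P$ or $o_Q=\kappa_Q$ respectively.

These cases give the table. ∎

**Proof of Theorem 2(a).** Encode a normal profile as the word $X_0X_1\cdots X_N$, with its first and last letters marked. The word determines $M$, the capabilities $C_i=N+1-\deg S_i$, and the payoffs. All of these are affine functions of its letter counts.

Let $W$ be the set of marked words of odd length at least $3$ whose adjacent letters are disjoint and which have at most $\Delta$ dips. This language is regular, and it contains all equilibria by Lemma 3. We show that a finite automaton can recognize the non-equilibria in $W$.

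Suppose that player $i$ has a profitable normal deviation $S'$. Any collection of components of $S_i\triangle S'$ can be exchanged without losing independence. Each component is an alternating interval, so it changes the degree by an integer in $[-2,2]$. These integers sum to zero. They therefore split into zero-sum groups of the forms $(0)$, $(1,-1)$, $(2,-2)$, and $\pm(1,1,-2)$. One of the groups is profitable by itself, so we may assume that there are at most three components.

Within these components, pair off adjacent blocks of $[2,N-2]$. At most seven blocks stay unpaired: one per component, and the blocks $0,1,N-1,N$. A pair consisting of a new $t$ and an old $s$ changes the cost by $c(x_t+1)-c(x_s)$. This is zero or at least $\delta$, unless $t$ is a dip.

The negative pairs and the unpaired blocks together contribute at least $-B$, where $B=(\Delta+7)(r(1)+m)$. The total change is negative, so at most $B/\delta$ pairs are positive. Hence every left-to-right partial sum of the cost change is, after cancelling the zero pairs, a signed sum of at most $2\Delta+2B/\delta+8$ block costs. All such sums lie in a finite set $V$ that depends only on $n,r,\mu$. The partial sums of the degree change lie in $[-6,6]$.

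A nondeterministic automaton can now guess $i$, guess an independent set $S'$ letter by letter, and keep both partial sums in its state. It rejects if they leave $V$ or $[-6,6]$. It accepts if the final degree change is zero and the final cost change is negative. It accepts a word of $W$ exactly when that word is not an equilibrium. So the equilibria form a regular language.

By Parikh's theorem [6], the letter-count vectors of a regular language form a finite union of linear families, which can be computed from an automaton. An affine image of such a union has the same form. For rational data our automaton is computable. After clearing denominators, the resulting set is definable in the first-order theory of $(\mathbb Z,+,<)$. Every such set is a Boolean combination of linear inequalities and congruences [7]. ∎

**Proof of Theorem 2(b).** We reduce from Exact Cover by 3-Sets, which is NP-complete [2]. Its input consists of triples $A_1,\dots,A_G\subseteq\{1,\dots,3s\}$, and it asks whether some of them partition this set.

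Let $H=2G(2G+1)$ and $n=2H$. For each $1\le g\le G$, take two copies of the valley
$$H,\ H-1,\ \dots,\ H-2g,\ H-2g,\ \dots,\ H-1,\ H.$$
It has indices $0,\dots,4g+1$ and area $2g(2g+1)\le H$. These valleys cover a cycle of length $N=2\sum_g(4g+1)$. Put $\beta=N+1$, $\mu=-1$, and $r(\ell)=n+1-\ell+\varepsilon_\ell$, where
$$\varepsilon_{H+2g-1}=\sum_{e\in A_g}\beta^{-e}\qquad(1\le g\le G)$$
and all other $\varepsilon_\ell$ are zero. Since $0\le\varepsilon_\ell<1$, the function $r$ is positive and strictly decreasing.

Apply the construction of Lemma 6, starting players 1 and 2 on the good line of block $0$. In every valley, assign one of them to the *early* edge $(2g,2g+1)$ and the other to the *late* edge $(2g+2,2g+3)$. This is possible because both edges carry a switch away from the good line of the valley's first block. The valley has an odd number of edges, so both players enter the next valley on its good line as well. Fix the assignments of all other players.

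For $J\subseteq\{1,\dots,G\}$, let player 1 be late exactly in the first copies of the valleys $g\in J$. All these profiles have the same odd capabilities and the same loads. By Lemma 6 they are equilibria.

Let $\mathbf v$ be the payoff vector for $J=\emptyset$. In that profile, player 1 covers only gold of load congruent to $H$ modulo $2$, so $v_1$ is an integer. Adding $g$ to $J$ gives her a site of load $H+2g-1$ in place of a site of load $H+2g$, and does the reverse for player 2. Take the target
$$\mathbf u=\mathbf v+\Big(s+\sum_{e=1}^{3s}\beta^{-e}\Big)(1,-1,0,\dots,0).$$
The instance can be built in polynomial time. If $J$ is an exact cover, its equilibrium has payoff vector $\mathbf u$.

Conversely, suppose that any profile pays $u_1$ to player 1. Let $n_g$ count her gold sites of load $H+2g-1$. Since $\sum_gn_g\le N<\beta$, no carries occur, and the $e$-th base-$\beta$ digit of the fractional part of her payoff is $\sum_{g:\,e\in A_g}n_g$. Each of these $3s$ digits must equal $1$. So $\{g:n_g>0\}$ is an exact cover. ∎

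**Proof of Theorem 3(a).** Let $K=\sum_ik_i\le nM$, so that $\lambda=n-K/N$.

For the lower bound, put $k'=\lceil(N+1-C_i)/2\rceil$. Then $k'\in\{k_i,k_i+1\}$ and $k'\le M$. Player $i$ can afford every rotation of an independent set of size $k'$ in the cycle $\mathbb Z_N$. Let $y_j$ count the other players who miss $j$. Averaging over the rotations gives
$$u_i\ge\frac{N-k'}N\sum_{j=0}^{N-1}r(n-y_j)-mk'.$$
The other players lose at least $K-k_i$ gold sites in total. So the mean of $n-y_j$ is at most $\lambda+k_i/N\le\lambda+\frac12$. Jensen's inequality and monotonicity yield
$$u_i\ge(N-k')\,r(\lambda+\tfrac12)-mk'\ge U_i(\lambda+\tfrac12)-r(1)-m.$$

For the upper bound, define $H$ and $L$ as in Lemma 4. We have $H-L\le\sqrt{n+2}$, by Lemma 4 if there is no dip and by Lemma 3 if there is one. There are at most $K$ interior misses, and $N-3\ge2n-1$. Hence
$$L\le\frac K{N-3}\le\frac KN+\frac{3n}{2(N-3)}\le\frac KN+1.$$
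Every interior gold site therefore has load at least $n-H\ge\lambda-1-\sqrt{n+2}$. Player $i$ covers at most $N-k_i$ gold sites and at least $k_i$ mines, and block $0$ pays her at most $r(1)$. The upper bound follows. ∎

**Proof of Theorem 3(b).** Let $H=\lfloor(n-1)/2\rfloor$, so that $H\ge18q^2$. Divide the cycle into periods of length $8q$, of which there are an even number. We construct a profile with $x_j=H-4q+d_j$, where $d_j\in[0,4q]$ is the distance from $j$ to the center of its period.

Player 1 misses the blocks at offsets $\pm1,\pm3,\dots,\pm(2q-1)$ from each center. Subtracting her misses from $x_j$ leaves, in each period, a valley of area $16q^2+2q\le H$. Realize these valleys with $2H$ further players by Lemma 6. If one player remains, she misses nothing. Choose the capabilities that make all these strategies normal.

The $2H$ players are playing best responses by Lemma 6. Every arc of player 1 ends in a hit with $d_j\ge2q$, while all her misses have $d_j<2q$. So she too is playing a best response by Lemma 5, and the profile is an equilibrium.

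In one period, $d_j$ sums to $16q^2$ over all $8q$ blocks and to $2q^2$ over the $2q$ misses of player 1. Its mean is thus $2q$ over all blocks and $7q/3$ over her hits. The mean load of all gold is $\lambda$, so the mean load of her gold is $\lambda-q/3$. Jensen's inequality gives $u_1\ge U_1(\lambda-q/3)$.

For the second equilibrium we keep the capabilities and use a wrap-around assignment, as in McNaughton's scheduling rule [5]. For $t=0,1,2,\dots$ in turn, list the blocks $t,t+2,\dots,t+N-2$ modulo $N$. Give each player the next $k_i$ entries as her misses, serving the players with $k_i=M$ first.

Those players receive whole parity classes. Any other player receives at most $M-1$ entries. Her entries advance in steps of $2$, with at most one step of $3$, so they span at most $N-3$ and are independent. Rounds $2t$ and $2t+1$ together list every block once, so the numbers $x_j$ differ by at most $1$. By Lemma 5 this profile is an equilibrium. All its gold loads exceed $\lambda-1$, so $u_1\le U_1(\lambda-1)$. ∎

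*Remark.* Lattice-point descriptions of equilibrium sets have been obtained for integer programming games, using generating functions [4]. Theorem 2(a) is similar in spirit, but here the dimension of the strategies grows with $M$, and finiteness comes from Lemma 3.

## References

1. Berge, C.: Two theorems in graph theory. Proceedings of the National Academy of Sciences 43(9), 842–844 (1957)
2. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)
3. Jia, K., Rinard, M., Yang, Y.: Mixed capability games. arXiv:2208.04516 (2022)
4. Köppe, M., Ryan, C.T., Queyranne, M.: Rational generating functions and integer programming games. arXiv:0809.0689 (2008)
5. McNaughton, R.: Scheduling with deadlines and loss functions. Management Science 6(1), 1–12 (1959)
6. Parikh, R.J.: On context-free languages. Journal of the ACM 13(4), 570–581 (1966)
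7. Presburger, M.: Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In: Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves, pp. 92–101 (1929)
8. Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2(1), 65–67 (1973)
9. Yang, Y., Jia, K., Rinard, M.: On the impact of player capability on congestion games. arXiv:2205.09905 (2022)
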